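# The Cost of Imperfect Reciprocity for Distributed Rate Assignments in CDMA-Based Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Price and Javidi assign proportional fair rates in a multi-cell CDMA network using two physical signals: the total interference at each base, and a pricing pilot on the forward link. The pilot delivers the right price when forward and reverse gains agree. This paper determines what can be achieved when they agree only within a factor $\tau$. We work with their feasibility region, a static channel, exact interference readings, a target $E_b/N_t$ below 4, and $N$ mobiles together with $O(N)$ wired sources.

Let $S$ denote Specht's ratio. We show that every deterministic algorithm using $T$ rounds of readings, even a centralized one, loses at least $(N-T)\log S(\tau^2)$ in utility on some network with $O(\tau^2)$ sectors. For a fixed number of sectors and links, this bound is attained up to $o(N)$ as $N,T\to\infty$ with $T\le N$. When the number of sectors is $o(N)$, a distributed algorithm comes arbitrarily close to the per-mobile loss $\log S(\tau^2)$ in a number of rounds polylogarithmic in the number of sectors and links. Randomized algorithms also need $\Omega(N)$ rounds to improve on that loss by a constant.

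## I. INTRODUCTION

A mobile in a CDMA network interferes with sectors to which it has no connection. To choose its rate efficiently, it must learn how much this interference costs. Price and Javidi [1], [2] propose an economical way to tell it. Each base measures its total interference, or Rise Over Thermal (ROT), updates a price, and transmits a pilot with power proportional to that price. The radio channel adds the pilots, weighted by the gains, so that a single measurement gives the mobile its aggregate price.

The weights in this sum are forward-link gains, while interference is caused through reverse-link gains. The two need not coincide, particularly when the links occupy different bands. One might hope that feedback repairs the error, since the ROT reflects the true reverse-link gains.

In this paper we determine how much of the error feedback can repair. Suppose the gains agree within a factor $\tau$. Designing for the worst case can reduce the geometric mean of the rates by a factor $\tau^2$. When mobiles greatly outnumber sectors, a small number of feedback rounds brings this factor down to nearly
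$$S(\tau^2),\qquad\text{where}\quad S(\rho)=\frac{(\rho-1)\,\rho^{1/(\rho-1)}}{e\log\rho}.$$
For a mismatch of $\pm3$ dB, the factor falls from 3.98 to 1.26. After that, worst-case progress is slow: a deterministic algorithm can do essentially no better than to calibrate one mobile per round. The lower bounds allow unlimited computation and message passing. They therefore apply to any redesign of the transport or MAC layer that learns the cross gains only through total interference.

Section II reviews related work and defines the model. Section III states the lower bounds, and Section IV gives matching algorithms. Section V combines them, and Section VI concludes. Proofs are in the appendices.

## II. BACKGROUND MATERIAL

### A. Previous and Related Work

Price-based proportional fair rate control goes back to Kelly, Maulloo and Tan [3]. The works [1], [2] extend it to CDMA interference constraints, and Hande et al. [4] optimize SIR assignments using a related broadcast of sector loads. The optimality guarantees in these works assume that the prices are weighted by the true gains.

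For proportional fairness under linear constraints, Diakonikolas, Fazel and Orecchia [5] reach per-user error $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ distributed rounds. Criado, Martínez-Rubio and Pokutta [6] improve this to $\tilde O(\varepsilon^{-1})$. Both assume that each user knows its own constraint coefficients. The usual treatment of an inexact oracle in multiplicative-weights methods [7] passes the oracle's error factor on to the solution. Here that gives a per-mobile loss of order $\log\tau$, whereas the optimal loss is $\log S(\tau^2)\sim\frac12\log^2\tau$ as $\tau\to1$.

An ROT reading is a product with the gain matrix, and a pilot is a product with an approximation of its transpose. Our lower bounds are therefore closest to those for matrix-vector queries [8] and transpose-free linear algebra [9]. Oracle lower bounds for packing linear programs appear in [10]. We know of no earlier result that determines the utility attainable with an approximate transpose, or the number of queries needed to improve it.

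Several of our tools are borrowed. Specht [11] showed that $S(\rho)$ is the best bound on the ratio of arithmetic to geometric mean for numbers in $[1,\rho]$. The vertex argument in Theorem 1 is classical in the theory of widths [12]. Our price update is a version of the Prod, or Soft-Bayes, rule with a fixed-share term (see [13]). Controlling loads through slow multiplicative changes is familiar from [14]. Theorem 4 uses geometric weights as in coin-weighing puzzles.

### B. Network Setting and Measurement Model

We use the network of [1]. There are $M$ sources, of which the first $N$ are mobiles, together with $L$ sectors and $J$ wired links. Put $m=L+J$. Let $\psi_{ij}=1$ if source $i$ uses link $j$, and $\psi_{ij}=0$ otherwise. Each wired source uses at least one link. Mobile $i$ is tracked by sector $b(i)$, and its reverse-link gains $g_{il}$ are normalized as $a_{il}=g_{il}/g_{ib(i)}$.

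Let $W$ be the chip bandwidth, $K>0$ the ROT limit, and $\gamma$ the target $E_b/N_t$. Throughout we assume $0<\gamma<4$, which includes the value of 4 dB used in [1]. We measure rates $u_i$ and link capacities $C_j$ in units of $W/\gamma$. The *load* of mobile $i$ is $r_i=u_i/(1+u_i)$. Define
$$u(r)=\frac r{1-r},\quad U(r)=\log u(r),\quad \kappa=\frac K{1+K},\quad \bar r=\frac\gamma{4+\gamma}<\frac12,\quad \Gamma=\frac1{1-2\bar r}.$$
In these units, the rate assignment problem of [1] is as follows.

**Problem P.** Maximize $F=\sum_{i=1}^M\log u_i$ subject to

- C1. $\sum_{i\le M}\psi_{ij}u_i\le C_j$ for every link $j$;
- C2. $\sum_{i\le N}a_{il}r_i\le\kappa$ for every sector $l$;
- C3. $0<r_i\le\bar r$ for every mobile $i$.

The *loss* of a feasible assignment is $F^*-F$, where $F^*$ is the optimal value.

Let $h_{il}$ be the normalized forward-link gains, with $h_{ib(i)}=1$. For a known $\tau>1$, we assume
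$$h_{il}/\tau\le a_{il}\le\tau h_{il}.\tag{1}$$

**Definition 1:** A *$T$-round algorithm* knows all the data of the network, including $h$, except for $a$. In each of at most $T$ rounds, it adaptively chooses powers $s_i\ge0$, measured at the tracking sectors in units of thermal noise. It then observes the exact ROT values
$$Z_l=\sum_{i\le N}a_{il}s_i$$
at all sectors. Finally it outputs an assignment. For every $a$ satisfying (1), the output must be feasible (with probability one, if the algorithm is randomized).

Pilots and messages are free in this model, since they carry nothing the algorithm does not already know.

### C. Rate Assignment at an Uncertain Price

A mobile facing wireless price $P>0$ and wired price $q\ge0$ would like to maximize
$$f(r;P,q)=U(r)-Pr-q\,u(r),\qquad 0<r\le\bar r.$$
This function is strictly concave. Let $d(P,q)$ be its maximizer and $V(P,q)$ its maximum. The *regret* of choosing $r$ is $R(r;P,q)=V(P,q)-f(r;P,q)$.

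If the pilot reads $p$, then (1) places the true price in $I_p=[p/\tau,\tau p]$. With $w=\tau-1/\tau$, define
$$D(p,q)=\frac1{wp}\int_{I_p}d(P,q)\,dP,\qquad G(p,q)=\max_{P\in I_p}R\big(D(p,q);P,q\big).$$
Thus $D$ averages the mobile's demand over the possible prices, and $G$ is the worst regret of this choice. Our results involve two constants:
$$\ell=\log S(\tau^2),\qquad \Lambda=\sup_{p>0,\;q\ge0}G(p,q).$$
Lemma 1 in Appendix I gives $\ell<\Lambda\le\Gamma\ell$.

## III. LOWER BOUNDS FOR RATE ASSIGNMENT ALGORITHMS

Our examples have a common bottleneck: one sector hears all the mobiles but tracks none of them. Put $L_0=\lceil4\tau^2\rceil+1$ and $N_0=4\tau^2/\bar r$.

**Theorem 1:** *Let $N\ge N_0$ and $0\le T\le N$. For every deterministic $T$-round algorithm, there is a network with $N$ mobiles, $L_0$ sectors and no wired links on which the loss is at least*
$$(N-T)\,\ell.$$
*In this network every mobile is tracked by a strongest sector, that is, $a_{il}\le1$.*

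**Theorem 2:** *There is a constant $\beta=\beta(\gamma,\tau)$ with the following property. Let $N\ge N_0$ and $1\le T\le N$. For every randomized $T$-round algorithm, there is a network with $N$ mobiles, no wired sources, $L_0$ sectors and one link on which the expected loss is at least*
$$N\ell-\beta\Big(T\log\frac{eN}T+\sqrt N\Big).$$
*If $K\ge\gamma/4$, the same holds with $\Lambda$ in place of $\ell$, on a network with $N+1$ sectors.*

Both theorems are proved in Appendix II. In these examples, the ROT at the tracking sectors does not depend on the unknown gains. The powers that closed-loop power control produces from given rates are therefore known in advance. Hence each base update of [1], whether it uses the load in C2 or the measured ROT, counts as one round.

Theorem 1 also shows the value of having an informative pilot. Take $\tau^2=(L-1)/4$ with $L$ large and $N\ge N_0$. The worst-case deterministic loss per mobile is then at least $(1-T/N)(\log L-\log\log L-O(1))$.

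## IV. MATCHING ALGORITHMS

### A. Distributed Algorithm

Fix $0<\varepsilon\le1/5$, and set
$$B=2\tau^2M,\quad\delta=\frac{\varepsilon M}m,\quad H=\log\Big(1+\frac B\delta\Big),\quad Y=10\Gamma H,\quad\eta=\frac\varepsilon Y,\quad n=\Big\lceil\frac{\tau^2H}{\eta\varepsilon}\Big\rceil.$$
Each sector or link $k$ keeps a price $z_k$, initially $B+\delta$. The source and price updates below run for $t=0,\dots,2n-1$.

**Source Algorithm**

The sources obtain the aggregate prices
$$p_i=\frac1\kappa\sum_lh_{il}z_l,\qquad q_i=\sum_j\frac{\psi_{ij}z_j}{C_j}.$$
A mobile chooses the nominal load $r_i=D(p_i,q_i)$, with $u_i=u(r_i)$. A wired source chooses the nominal rate $u_i=1/q_i$.

**Base and Link Algorithm**

Sector $l$ measures $y_l=\sum_ia_{il}r_i/\kappa$, and link $j$ measures $y_j=\sum_i\psi_{ij}u_i/C_j$. Each then updates its price by
$$z_k(t+1)=(1-\eta)z_k(t)+\eta\big(z_k(t)y_k(t)+\delta\big).\tag{2}$$

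**Final Assignment**

Each mobile averages $r_i$, and each wired source averages $u_i$, over $t=n,\dots,2n-1$. It then multiplies the average by $e^{-3\varepsilon}$.

### B. Signaling Mechanisms

The quantity $p_i$ is the reading of the pricing pilot of [1]. To make the $y_k$ observable, mobile $i$ transmits with power $s_i=r_i/Y$, and every source sends test traffic at rate $u_i/(4Y)$. Sector $l$ then reads $Z_l=\kappa y_l/Y$.

Lemma 3 shows that $y_k\le Y$ at all times. The test transmissions therefore respect the link capacities and keep $Z_l\le\kappa<\min\{1,K\}$. They also meet the target $E_b/N_t$, which requires $s_i$ to be at least $1+Z_{b(i)}$ times the transmitted load, because that load is at most $r_i/(2Y)$.

Unlike the modular algorithm of [1], this algorithm merges the two layers, and its link prices are explicit signals rather than queueing delays.

### C. Performance Results

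**Theorem 3:** *On every network satisfying (1), the distributed algorithm outputs a feasible assignment after $2n=O\big(\Gamma\tau^2\varepsilon^{-2}\log^2(\tau m/\varepsilon)\big)$ rounds. Its loss is at most*
$$\min\big\{N\Lambda,\ (N+8\Gamma\tau^2L)\,\ell\big\}+11\varepsilon M.$$
*For each integer $0\le N'\le N$, there is also a deterministic $(2n+N')$-round algorithm, in the sense of Definition 1, with loss at most $(N-N'+8\Gamma\tau^2L)\ell+11\varepsilon M$.*

**Proof:** See Appendix III.

The next result shows that the logarithm in Theorem 2 cannot be removed.

**Theorem 4:** *There is $\theta_0=\theta_0(\tau)>0$ with the following property. Fix $0<\theta<\theta_0$, $M_0\ge1$, $L$ and $J$. For all sufficiently large $N$, there is a randomized $\lfloor\theta N\rfloor$-round algorithm whose expected loss is at most*
$$N\ell\Big(1-\frac\theta{20}\log\frac1\theta\Big)$$
*on every network with $N$ mobiles and at most $M_0N$ sources, $L$ sectors and $J$ links.*

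**Proof:** See Appendix IV.

## V. THE TRADE-OFF BETWEEN MEASUREMENTS AND UTILITY

Consider all networks with $N$ mobiles and at most $M$ sources, $L$ sectors and $J$ links, where $J\ge1$. Let $\mathcal L_{\rm det}$ be the minimax loss of deterministic $T$-round algorithms on this class, divided by $N$. Define $\mathcal L_{\rm ran}$ in the same way for the expected loss of randomized algorithms.

**Corollary 1:** *Fix $\gamma$, $K$ and $\tau$. Let $N\to\infty$ with $M=O(N)$ and $\log^2(L+J)=o(T)$.*

*(a) If $L_0\le L=o(N)$ and $T/N\to\theta\in[0,1]$, then $\mathcal L_{\rm det}\to(1-\theta)\ell$. If $\theta=0$, then also $\mathcal L_{\rm ran}\to\ell$.*

*(b) If $L\ge L_0$ and $J$ are fixed, and $T=\lfloor\theta N\rfloor$ for a small fixed $\theta>0$, then every limit point of $\ell-\mathcal L_{\rm ran}$ is $\Theta(\theta\log(1/\theta))$. The implied constants depend only on $\gamma$ and $\tau$.*

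*(c) If $K\ge\gamma/4$, $L>N$ and $T=o(N)$, then $\mathcal L_{\rm det}$ and $\mathcal L_{\rm ran}$ both tend to $\Lambda$.*

**Proof:** The lower bounds on the loss are Theorems 1 and 2. For fixed $\varepsilon$ we have $2n=o(T)$. For (a), apply Theorem 3 with $N'=\min\{N,T-2n\}$, and for (c) apply its first bound. Then let $\varepsilon\to0$. For (b), apply Theorem 4. ∎

The table evaluates case (a) for networks without wired sources. Each entry is the factor by which the geometric mean rate can fall short of the optimum.

| Mismatch | Worst-case design, $\tau^2$ | Best possible, $T=o(N)$ | Best deterministic, $T=N/2$ |
|---|---|---|---|
| ±1 dB | 1.58 | 1.027 | 1.013 |
| ±3 dB | 3.98 | 1.26 | 1.12 |
| ±6 dB | 15.8 | 2.38 | 1.54 |

## VI. CONCLUSIONS AND FUTURE WORK

For Problem P on a static channel, we have found the asymptotic worst-case cost of imperfect reciprocity. A distributed algorithm based on ROT readings and pricing pilots comes close to this cost quickly. No algorithm in our measurement model can reduce it by a constant per mobile without a number of rounds linear in the number of mobiles.

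Three questions remain. We have not determined the full randomized trade-off, nor the deterministic one when $L$ and $T$ are both proportional to $N$. We do not know whether a modular algorithm driven by queueing delays can attain $\Lambda$. Finally, Problem P uses an inner approximation of the exact ROT constraints, and the optimal constant for the exact constraints may be different.

## APPENDIX I: PROPERTIES OF THE AVERAGED DEMAND

**Fact 1:** Let $\phi(t)=t-1-\log t\ge0$ and $c=w/(2\log\tau)$. Then $1/\tau<c<\tau$, since $c$ is the logarithmic mean of $1/\tau$ and $\tau$. Substitution gives $\phi(\tau/c)=\phi(1/(\tau c))=\ell$.

**Fact 2:** On $(0,\bar r]$, the function $u$ is convex, $U$ is concave and increasing, and $1\le d\log u/d\log r\le1/(1-\bar r)\le2$. In particular, $\rho^2u(r)\le u(\rho r)\le\rho\,u(r)$ for $0<\rho\le1$.

**Lemma 1:** *Let $p>0$ and $q\ge0$, and write $D=D(p,q)$ and $G=G(p,q)$.*

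*(i) If $r\le d(p/\tau,q)$ and $P\in I_p$, then $pr\le2\tau$ and $Pr+q\,u(r)\le2\tau^2$. Also, $d(p/\tau,q)\le2\tau^2d(\tau p,q)$.*

*(ii) If $p'\ge\rho p$ and $q'\ge\rho q$ with $0<\rho\le1$, then passing from $(p,q)$ to $(p',q')$ multiplies each of $d$, $D$, $u(d)$ and $u(D)$ by at most $\rho^{-\Gamma}$.*

*(iii) The function $P\mapsto R(D;P,q)$ is convex, equals $G$ at both ends of $I_p$, and vanishes at a point $P_0\in I_p$ with $d(P_0,q)=D$.*

*(iv) $G\le\ell\min\{\Gamma,\,1+4\Gamma\tau^2D\}$. If $q=0$ and $d(p/\tau,0)<\bar r$, then $G>\ell$.*

**Proof:** Put $\Psi(r;P,q)=Pr(1-r)+q\,u(r)$, which is increasing on $(0,\bar r]$. Differentiation gives
$$r(1-r)f_r=1-\Psi,\qquad -f_{rr}=\frac{1-2r}{r^2(1-r)^2}+\frac{2q}{(1-r)^3}.\tag{3}$$
So $d(P,q)$ is the largest $r\le\bar r$ with $\Psi\le1$. It is continuous and nonincreasing in both prices.

(i) We have $pr/(2\tau)+q\,u(r)\le\Psi(r;p/\tau,q)\le1$, which gives the first two claims. The second claim and Fact 2 give $\Psi(r/(2\tau^2);\tau p,q)\le1$. Taking $r=d(p/\tau,q)$ proves the third.

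(ii) Let $\chi=\Gamma(1-\bar r)$. Both $r(1-r)$ and $u(r)$ have logarithmic derivative at least $1/\chi$ with respect to $\log r$. For $r=d(\rho P,\rho q)$, it follows that
$$\Psi(\rho^\chi r;P,q)\le\rho\,\Psi(r;P,q)=\Psi(r;\rho P,\rho q)\le1.$$
Thus $d(\rho P,\rho q)\le\rho^{-\chi}d(P,q)$. Averaging over $P\in I_p$ gives the same bound for $D$. Monotonicity and Fact 2 complete the claim.

(iii) The function $V$ is convex in $P$, with $V_P=-d$. Hence $R(D;P,q)$ is convex with derivative $D-d(P,q)$. This derivative has integral zero over $I_p$, so the endpoint values agree and equal the maximum $G$. The point $P_0$ exists by continuity.

(iv) By (iii), $G$ is the largest vertical distance between $V$ and its chord over $I_p$. By Fact 1, the corresponding distance for $-\log P$ is $\ell$. The distance is monotone in the second derivative, because a convex difference of two functions lies below its chord.

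The function $V$ is continuously differentiable and piecewise smooth. Where $d$ is constant at $\bar r$, we have $V_{PP}=0$. Where $d<\bar r$, equation (3) gives
$$V_{PP}=\frac1{|f_{rr}(d)|}\le\frac1{P^2(1-2d)},$$
with equality if $q=0$. Finally, $1<1/(1-2d)\le\min\{\Gamma,1+2\Gamma d\}$, and $d\le2\tau^2D$ on $I_p$ by (i). ∎

## APPENDIX II: PROOFS OF THEOREMS 1 AND 2

**Definition 2:** In a *bottleneck network*, sector 0 tracks no mobile. Its gains are $h_{i0}=h_0$ and $a_{i0}=h_0\xi_i$, where $\xi\in[1/\tau,\tau]^N$ is unknown. Every other sector hears only the mobiles it tracks. Thus a round reveals only one linear function of $\xi$.

In the *crowded layout*, the $N\ge N_0$ mobiles are divided as evenly as possible among $L_0-1$ tracking sectors. Each of these tracks at most $N/(2\tau^2)$ mobiles. Consequently, loads with
$$r_i\le2\kappa\tau^2/N\quad\text{for all } i\tag{4}$$
satisfy C2 at the tracking sectors, and also satisfy $r_i<\bar r$.

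**Proof of Theorem 1:** Use the crowded layout with $h_0=1/\tau$, so that $a_{i0}\le1$. Run the algorithm on $\xi^0=(c,\dots,c)$, and let $s^1,\dots,s^T$ be its power vectors. Its output satisfies $(c/\tau)\sum_ir_i\le\kappa$. By concavity,
$$F\le NU(r_0),\qquad r_0=\frac{\kappa\tau}{cN}.$$
The algorithm gives the same output for every $\xi$ in the nonempty polytope
$$Q=\{\xi\in[1/\tau,\tau]^N:\ \langle s^t,\xi-\xi^0\rangle=0\text{ for }t=1,\dots,T\}.$$
Choose a vertex $\xi$ of $Q$ that minimizes $\sum_i\xi_i$. Then $\sum_i\xi_i\le cN$. A vertex has $N$ linearly independent tight constraints, so at least $N-T$ of its coordinates equal $1/\tau$ or $\tau$.

For this $\xi$, the loads $r_i'=\kappa\tau/(N\xi_i)$ satisfy (4) and meet C2 at sector 0 with equality. They are therefore feasible. By the arithmetic-harmonic mean inequality, their average is at least $r_0$. Since $-\log(1-r)$ is convex and increasing, $-\sum_i\log(1-r_i')\ge-N\log(1-r_0)$. Hence
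$$F^*-F\ \ge\ \sum_i\log\frac{r_i'}{r_0}\ =\ \sum_i\log\frac c{\xi_i}\ \ge\ \sum_i\phi(\xi_i/c)\ \ge\ (N-T)\,\ell.\qquad∎$$

The proof of Theorem 2 uses two published results.

**Fact 3** (Ball [15]): A section of the unit cube in $\mathbb R^N$ by an affine subspace of codimension $T$ has $(N-T)$-dimensional volume at most $2^{T/2}$. Ball treats central sections, and these are the largest among parallel sections by the Brunn–Minkowski inequality.

**Fact 4** (Hoeffding [16]): If $X$ has mean zero and lies in an interval of length $b$, then $\mathbb Ee^X\le e^{b^2/8}$.

**Proof of Theorem 2:** All implied constants depend only on $\gamma$ and $\tau$.

For the first assertion, use the crowded layout and set $q=0$ and $p=N/(\kappa\tau)$. By Lemma 1(i), the loads $r_i=d(p/\tau,0)$ satisfy (4), so $G(p,0)>\ell$ by Lemma 1(iv). For the second assertion, give each mobile its own tracking sector, and choose $(p,q)$ with $G(p,q)\ge\Lambda-1/N$. Here $K\ge\gamma/4$ means $\kappa\ge\bar r$.

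In both cases, all loads with $r_i\le d(p/\tau,q)$ satisfy C2 at the tracking sectors. We drop $q$ from the arguments of $f$, $d$, $V$ and $R$. It suffices to prove the bound with $G=G(p,q)$ in place of $\ell$.

*The random network.* Let $\sigma_i\in\{1/\tau,\tau\}$ satisfy $\mathbb E[p\sigma_i]=P_0$, and let $\xi_i'$ be uniform on $[1/\tau,\tau]$, all independently. With $\omega=T/N$, put
$$\xi_i=(1-\omega)\sigma_i+\omega\xi_i'.$$
Given $\sigma$, the vector $\xi$ is uniform on a cube of side $\omega w$, and $|\xi_i-\sigma_i|\le\omega w$.

Write $d_i=d(p\sigma_i)$, $A=\mathbb E[\sigma_id_i]$ and $A'=\mathbb E\,u(d_i)$. Set $h_0=\kappa/(NA)$, and route all mobiles through one link of capacity $NA'$. The constraints at sector 0 and at the link are
$$\sum_i\xi_ir_i\le NA,\qquad\sum_iu(r_i)\le NA'.\tag{5}$$
It suffices to bound the loss averaged over $\xi$. By conditioning on the algorithm's random choices, we may assume that it is deterministic.

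*The optimal value.* Let
$$X=\max\Big\{0,\ \frac{\sum_i\xi_id_i}{NA}-1,\ \frac{\sum_iu(d_i)}{NA'}-1\Big\}.$$
By Fact 2, the loads $d_i/(1+X)$ are feasible and have utility at least $\sum_iU(d_i)-2NX$. By Lemma 1(i), the mean-one variables $\sigma_id_i/A$ and $u(d_i)/A'$ are at most $2\tau^4$ and $4\tau^2$, respectively. Also $\xi_i\le(1+\tau w\omega)\sigma_i$. Bounding mean deviations by standard deviations gives $\mathbb EX=O(\omega+N^{-1/2})$. Thus
$$\mathbb EF^*\ge N\,\mathbb EU(d_1)-O(T+\sqrt N).\tag{6}$$

*The algorithm's value.* Let $r$ be the output, and put $r_i'=\min\{r_i,d(p/\tau)\}$. By (5),
$$F\le\sum_if(r_i;p\xi_i)+N(pA+qA').$$
The maximizer of $f(\cdot\,;p\xi_i)$ is at most $d(p/\tau)$. Concavity and Lemma 1(i) therefore give
$$f(r_i;p\xi_i)\le f(r_i';p\xi_i)\le f(r_i';p\sigma_i)+2\tau w\omega.$$
Since $\mathbb EV(p\sigma_1)+pA+qA'=\mathbb EU(d_1)$, combining these bounds with (6) yields
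$$\mathbb E(F^*-F)\ge\mathbb E\sum_iR(r_i';p\sigma_i)-O(T+\sqrt N).\tag{7}$$

*The regret of a fixed load.* By (3), $-f_{rr}\ge p^2/(\Gamma\tau^2)$ on $(0,d(p/\tau)]$. Fix $r$ in this interval. Since $D$ maximizes $f(\cdot\,;P_0)$, Lemma 1(iii) gives
$$R(r;p\sigma_i)-G=f(D;p\sigma_i)-f(r;p\sigma_i)\ge\frac{p^2(r-D)^2}{2\Gamma\tau^2}+(p\sigma_i-P_0)(r-D).$$
With $\lambda=4/(\Gamma\tau^2w^2)$, Fact 4 implies
$$\mathbb E\exp\big(\lambda(G-R(r;p\sigma_i))\big)\le1.\tag{8}$$

*The effect of the readings.* By Gram–Schmidt, we may assume that the algorithm observes $\zeta_t=\langle v_t,\xi\rangle$ for exactly $T$ orthonormal vectors, where $v_t$ depends on the earlier answers. Redundant queries are replaced by new ones. Then $\|\zeta\|_2\le\tau\sqrt N$.

Complete $v_1,\dots,v_T$ to an orthonormal basis. The map from $\xi$ to its coordinates in this basis can be performed in $T$ stages. Stage $t$ fixes the first $t-1$ coordinates and applies to the others an orthogonal map that depends only on those $t-1$. By Fubini's theorem, each stage preserves Lebesgue measure. Given $\sigma$, the density of $\zeta$ at any point is therefore the volume of a codimension-$T$ section of the cube, divided by the volume of the cube. By Fact 3, it is at most $(\sqrt2/(\omega w))^T$.

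The loads $r_i'$ are functions of $\zeta$. Put
$$\Phi(\zeta,\sigma)=\exp\Big(\lambda\sum_i\big(G-R(r_i'(\zeta);p\sigma_i)\big)\Big).$$
For each fixed $\zeta$, independence and (8) give $\mathbb E_\sigma\Phi(\zeta,\sigma)\le1$. The $T$-dimensional ball of radius $\tau\sqrt N$ has volume at most $(2\pi e\tau^2N/T)^{T/2}$. Integrating the density bound over this ball gives
$$\mathbb E\Phi\le\Big(\frac{\sqrt2}{\omega w}\Big)^T\Big(\frac{2\pi e\tau^2N}T\Big)^{T/2}.$$
Jensen's inequality now yields $\mathbb E\sum_iR(r_i';p\sigma_i)\ge NG-O(T\log(eN/T))$. Together with (7), this proves the theorem. ∎

## APPENDIX III: SUPPORTING LEMMAS FOR THEOREM 3

Let $P_i=\sum_la_{il}z_l/\kappa$ be the true price of mobile $i$, so that $P_i\in I_{p_i}$. Write $R_i=R(r_i;P_i,q_i)$. An overline denotes an average over $t=n,\dots,2n-1$. The next lemma allows a general mobile rule, since we use it again in Appendix IV.

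**Lemma 2:** *Run the algorithm of Section IV-A with any $Y\ge10$, computing $\eta$ and $n$ from this $Y$. Let the mobiles choose any loads $0<r_i\le d(p_i/\tau,q_i)$. Then $\delta\le z_k\le B+\delta$ and $\langle z,y\rangle\le B$ at all times.*

*If also $y_k\le Y$ at all times, then $\overline{y_k}\le e^{3\varepsilon}$, the output is feasible, and its loss is at most $\sum_i\overline{R_i}+11\varepsilon M$.*

**Proof:** By Lemma 1(i),
$$\langle z,y\rangle=\sum_{i\le N}(P_ir_i+q_iu_i)+(M-N)\le B.$$
By induction, (2) is then a convex combination of two numbers in $[\delta,B+\delta]$. In particular, $\log z_k$ varies by at most $H$.

Suppose that $y_k\le Y$ always, so that $\eta y_k\le\varepsilon$. Since $z_k(t+1)/z_k(t)\ge(1-\eta)(1+\eta y_k)$, we have
$$\log\frac{z_k(t+1)}{z_k(t)}\ge\frac{\eta y_k}{1+\varepsilon}-\frac\eta{1-\eta}.$$
Summing over the last $n$ steps gives
$$\overline{y_k}\le(1+\varepsilon)\Big(\frac1{1-\eta}+\frac H{\eta n}\Big)\le(1+\varepsilon)(1+2\varepsilon)\le e^{3\varepsilon}.$$
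Feasibility of the output follows from Fact 2.

At each step, weak duality gives
$$F^*\le\sum_{i\le N}V(P_i,q_i)-\sum_{i>N}(1+\log q_i)+\|z\|_1=F(t)+\sum_iR_i+\|z\|_1-\langle z,y\rangle,\tag{9}$$
where $F(t)$ is the utility of the nominal rates. By (2),
$$\|z(t)\|_1-\langle z(t),y(t)\rangle=m\delta+\frac{\|z(t)\|_1-\|z(t+1)\|_1}\eta.$$
The average of this quantity is at most $\varepsilon M+\|z(n)\|_1/(\eta n)$.

Next, $\|z(t+1)\|_1\le(1-\eta)\|z(t)\|_1+\eta(B+m\delta)$, and $(1-\eta)^n\le e^{-H}=\delta/(B+\delta)$. Hence $\|z(n)\|_1\le B+2m\delta\le4\tau^2M$. Since $H\ge1$, we obtain
$$F^*-\overline F\le\sum_i\overline{R_i}+5\varepsilon M.$$
By concavity, the averaged loads and rates have utility at least $\overline F$. By Fact 2, the final scaling costs at most $6\varepsilon$ per source. ∎

**Lemma 3:** *Let $Y=10\Gamma H$. Suppose each mobile either always uses $D(p_i,q_i)$ or always uses $d(P_i,q_i)$. Then $y_k(t)\le Y$ for all $k$ and $t$.*

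**Proof:** Both rules satisfy the first hypothesis of Lemma 2, so $y_k(0)\le B/(B+\delta)<1$. Each step multiplies every price by at least $1-\eta$. Lemma 1(ii), together with the rule $u_i=1/q_i$ for wired sources, gives
$$y_k(t+1)\le(1-\eta)^{-\Gamma}y_k(t).$$
Put $t_0=\lfloor1/(2\Gamma\eta)\rfloor$. By Bernoulli's inequality, $y_k(t-j)\ge y_k(t)/2$ for $0\le j\le\min\{t_0,t\}$.

Suppose that $y_k(t)>Y$. Then $t>t_0$, because $y_k(0)<1$. In each of the steps $t-t_0,\dots,t$, the price $z_k$ is multiplied by at least
$$1+\eta(Y/2-1)\ge1+4\eta\Gamma H\ge e^{2\eta\Gamma H}.$$
The last inequality uses $4\eta\Gamma H\le1$. Thus $\log z_k$ increases by at least $2\eta\Gamma H(t_0+1)>H$, contradicting Lemma 2. ∎

**Proof of Theorem 3:** Lemmas 2 and 3 apply. A mobile using $D$ has
$$R_i\le G(p_i,q_i)\le\min\{\Lambda,\ (1+4\Gamma\tau^2r_i)\ell\}$$
by Lemma 1(iv). Since $a_{ib(i)}=1$, we have $\sum_i\overline{r_i}\le\kappa\sum_l\overline{y_l}\le2L$. This proves the first assertion.

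For the second, let $N'$ mobiles transmit alone, for one round each. This reveals their gains, so they can use $d(P_i,q_i)$ and have zero regret. The same estimate applies to the other $N-N'$ mobiles. ∎

## APPENDIX IV: PROOF OF THEOREM 4

The averaged demand has nearly maximal regret only when the true price is near an end of $I_p$. If most prices are of this kind, a single reading can identify several of them.

In this appendix, $O(1)$ denotes a bound independent of $N$, the gains and the capacities. We use Lemma 2 with $\varepsilon=\theta/M_0$ and $Y=B/\delta=2\tau^2m/\varepsilon\ge10$. The condition $y_k\le Y$ then holds automatically, and $n=O(1)$. Call a price vector *admissible* if its entries lie in $[\delta,B+\delta]$. The ratio of any two such entries is $O(1)$. Put
$$\xi_i(z)=\frac{P_i}{p_i}\in[1/\tau,\tau],\qquad k=\Big\lfloor\tfrac12\log_3\tfrac1\theta\Big\rfloor,\qquad\Delta=\frac{w\,3^{-k}}{10},\qquad\nu=\frac\ell{24\tau w}.$$
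Take $\theta_0$ so small that every $\theta<\theta_0$ satisfies $k\ge1$, $k\theta\le1$, $4\tau\Delta\le\ell/4$ and $k^2\sqrt\theta\le\nu/4$.

*Group readings.* Let $\hat h_i=h_i/\|h_i\|_1$, where $h_i=(h_{il})_l$. Inner products with $\hat h_i$ use only the sector prices. Divide the simplex into $O(1)$ cells, small enough that mobiles $i,i'$ in the same cell satisfy
$$\Big|\frac{\langle\hat h_i,z\rangle}{\langle\hat h_{i'},z\rangle}-1\Big|\le\frac\Delta{2\tau}\quad\text{for all admissible }z.$$
Split the mobiles of each cell into groups of size $k$, leaving out $O(1)$ mobiles in total. For large $N$ there are at least $N/(2k)$ groups. Choose $n'=\lfloor\theta N/2\rfloor$ of them uniformly without replacement.

For each chosen group $i_0,\dots,i_{k-1}$, use one round with $s_{i_j}=3^{-j}/\|h_{i_j}\|_1$ and all other powers zero. For every admissible $z$, these readings give
$$\Big|\frac{\sum_lz_lZ_l}{\langle\hat h_{i_0},z\rangle}-\sum_j3^{-j}\xi_{i_j}(z)\Big|\le\Delta.$$
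To *decode* the group at $z$, round the first term to the nearest sum $\sum_j3^{-j}\sigma_j$ with all $\sigma_j\in\{1/\tau,\tau\}$. Different patterns give sums more than $10\Delta$ apart. If every $\xi_{i_j}(z)$ is within $2\Delta$ of an endpoint, the total error is at most $4\Delta$, and decoding returns those endpoints.

*The mobile rule.* At each price step, form two candidates. In the first, every mobile uses $D(p_i,q_i)$. In the second, a member of a chosen group with decoded value $\sigma$ uses $d(\sigma p_i,q_i)$, and all other mobiles use $D$.

Test each candidate with one round, and keep the one with larger $F-\langle z,y\rangle$. By the equality in (9), this is the one with smaller total regret. The algorithm uses $n'+4n\le\lfloor\theta N\rfloor$ rounds for large $N$, and its output is always feasible by Lemma 2.

*The regret.* For admissible $z$, the bound $\langle z,y\rangle\le B$ gives $\sum_iD(p_i,q_i)\le LB/\delta=O(1)$. By Lemma 1(iv), we may therefore bound each $G(p_i,q_i)$ by $\ell$, at a total cost of $O(1)$.

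Fix a grid of $O(1)$ admissible price vectors such that every admissible $z$ has a grid point $z'$ with $|\xi_i(z)-\xi_i(z')|\le\Delta/2$ for all $i$. A fine logarithmic grid suffices, since changing the prices by factors within $e^{\pm x}$ changes $\xi_i$ by a factor within $e^{\pm2x}$. Call mobile $i$ *interior* at $z'$ if $\xi_i(z')$ is more than $\Delta$ from both endpoints. There are two cases.

1. *At least $\nu N/k$ mobiles are interior at $z'$.* At $z$, each of them is at least $\Delta/2$ from both endpoints. By Lemma 1(iii), its regret under the first candidate is at most $(1-\Delta/(2w))G(p_i,q_i)$. Since $\Delta\ge w\sqrt\theta/10$, that candidate has total regret at most
$$N\ell-\frac{\nu\sqrt\theta}{20k}N\ell+O(1)\le N\ell-\frac{k\theta}5N\ell+O(1).$$

2. *Fewer than $\nu N/k$ mobiles are interior at $z'$.* Then at most a fraction $2\nu$ of all groups contain an interior mobile. By Chebyshev's inequality and a union bound, with probability $1-O(1/N)$, at most $3\nu n'$ chosen groups contain one, simultaneously for all grid points in this case. For $P,P'\in I_p$, Lemma 1(i) gives
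$$R(d(P',q);P,q)\le(P'-P)\big(d(P,q)-d(P',q)\big)\le2\tau|P-P'|/p.$$
Under the second candidate, a member of a chosen group with no interior mobile therefore has regret at most $4\tau\Delta$. A member of any other chosen group has regret at most $2\tau w$. The total regret is at most
$$(N-kn')\ell+kn'(4\tau\Delta+6\tau w\nu)+O(1)\le N\ell-\frac{k\theta}4N\ell+O(1).$$

These bounds hold for all admissible $z$ at once, so it does not matter that the prices depend on the chosen groups. On the exceptional event, the first candidate still has total regret at most $N\ell+O(1)$. By Lemma 2, the expected loss is at most
$$N\ell-\frac{k\theta}5N\ell+11\theta N+O(1).$$
Since $k\ge\log(1/\theta)/(2\log3)-1$, this is at most $N\ell\big(1-\frac\theta{20}\log\frac1\theta\big)$ when $\theta_0$ is small enough and $N$ is large. ∎

## REFERENCES

[1] J. Price and T. Javidi, "Distributed rate assignments for simultaneous interference and congestion control in CDMA-based wireless networks."

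[2] J. Price and T. Javidi, "Decentralized rate assignments in a multi-sector CDMA network," University of Washington, Tech. Rep. UWEETR-2003-0020, 2003.

[3] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

[4] P. Hande, S. Rangan, M. Chiang, and X. Wu, "Distributed uplink power control for optimal SIR assignment in cellular data networks," *IEEE/ACM Trans. Netw.*, vol. 16, 2008.

[5] J. Diakonikolas, M. Fazel, and L. Orecchia, "Fair packing and covering on a relative scale," *SIAM J. Optim.*, vol. 30, 2020.

[6] F. Criado, D. Martínez-Rubio, and S. Pokutta, "Fast algorithms for packing proportional fairness and its dual," arXiv:2109.03678.

[7] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications," *Theory of Computing*, vol. 8, 2012.

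[8] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, "Querying a matrix through matrix-vector products," arXiv:1906.05736.

[9] D. Halikias, M. E. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335.

[10] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805.

[11] W. Specht, "Zur Theorie der elementaren Mittel," *Math. Z.*, vol. 74, 1960.

[12] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

[13] L. Orseau, T. Lattimore, and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," arXiv:1901.02230.

[14] B. Awerbuch and R. Khandekar, "Stateless distributed gradient descent for positive linear programs," in *Proc. STOC*, 2008.

[15] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376. Springer, 1989.

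[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
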